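# Which uncertain recourse matrices keep a 2-stage robust MILP linear?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-stage robust problems with mixed-integer decision variables, continuous recourse variables and an uncertain recourse matrix. We first show that, when the columns of the data vary independently in arbitrary compact sets, the robust problem is a finite MILP with real coefficients, whose number of cuts is bounded in terms of the dimensions alone. Then we prove a converse for compact convex semialgebraic sets of matrices, used as independent blocks of the recourse matrix: the recourse function has a MILP representation in every instance if and only if a substitution of the recourse variables makes the uncertainty column-wise. For a polytope, this is decided by the ranks of certain edges. Finally we classify all rational polytopes: with blocks ranging over a fixed one, the worst-case problem is polynomial, NP-complete or complete for the existential theory of the reals.

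## 1 Introduction

Our subject is two-stage robust mixed-integer linear programming (MILP) when the matrix of the second stage is uncertain, as happens when yields, efficiencies or processing times are not known in advance. Soyster [15] let each column of a linear program vary in its own convex set and showed that the static robust problem is again a linear program. Bertsimas and Sim [4] introduced budgets of uncertainty, and Ben-Tal et al. [3] allowed some variables to be chosen after the data are revealed. With a certain recourse matrix and a polyhedral uncertainty set, the two-stage problem is well understood. It is NP-hard [11], it can be solved exactly by generating scenarios [18], and Poss et al. [13] have recently determined its place in the polynomial hierarchy. Less is known when the recourse matrix is uncertain. Row-wise uncertainty leads back to a static problem [3], some packing problems can be approximated [2], and the worst-case problem is NP-hard [7].

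In [5], Billionnet, Costa and Poirion give each column of the data its own budget, including the columns of the recourse matrix. They find a worst scenario among the extreme points by a MILP and solve the robust problem by constraint generation. We determine which uncertainty sets allow such a linear description.

We first show that the budgets play no role in its existence. If the columns vary independently in arbitrary compact sets, ellipsoids for instance, then $\binom{q+T+1}{T}$ cuts suffice, where $q$ and $T$ are the numbers of recourse variables and constraints (Theorem 1). No assumption on the feasibility of the recourse is needed. This is a two-stage counterpart of Soyster's theorem. For polyhedral columns and complete recourse, constraint generation needs only polynomially many iterations, with polynomial-time separation, when the number of recourse variables exceeds the number of equations by a constant (Theorem 2).

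Our main result is that the column-wise structure is essential. Let independent blocks of the recourse matrix range over a compact convex semialgebraic set $U$. Then either a substitution of variables turns every instance into a column-wise one, or some instance has a recourse function that no MILP represents (Theorem 3). For a fixed rational polytope $U$, we obtain a complete classification of the complexity (Theorem 4). On its hardest side, the worst-case problem is complete for the existential theory of the reals. This already happens when each budget is shared by just two coefficients lying in different rows and columns.

As far as we know, these characterizations are new. Several of their ingredients are not. The reversal of constraints in Section 3 is due to Ueing [17], and Hillestad and Jacobsen [9] showed that sets defined by reverse convex constraints have polyhedral convex hulls; we give short proofs in the nonsmooth form that we need. Rank-one perturbations are known to give piecewise linear solution sets for parametric linear equations [12]. That nonconvexity yields NP-hardness, and that two opposite curvatures yield hardness for the theory of the reals, are ideas from constraint satisfaction [6, 10].

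Section 2 states the problem. Section 3 describes the recourse problem under column-wise uncertainty, and Section 4 solves the robust problem in that case. Section 5 treats general uncertainty sets. Section 6 gives the complexity classification and applies it to budgets. Two longer proofs are placed in Annexes 1 and 2.

## 2 A robust problem with an uncertain recourse matrix

We keep the notation of [5] and omit transpose signs. The set of first-stage decisions is
$$X=\{x\in\mathbb R^p_+ : Cx\ge b,\ x_i\in\mathbb N,\ i=1,\dots,p_1\},$$
and the cost vectors $\alpha$ and $\beta$ are nonnegative. The robust problem and the recourse problem are

$$PR\left|\begin{array}{l}\min\limits_x\ \alpha x+v(R(x))\\ \quad x\in X,\end{array}\right.\qquad\qquad R(x)\left|\begin{array}{l}\sup\limits_{A,B,d}\ \min\limits_y\ \beta y\\ \quad By\ge d-Ax\\ \quad y\in\mathbb R^q_+,\end{array}\right.$$

where $v(\cdot)$ denotes the optimal value and there are $T\ge1$ recourse constraints. The vector $d$ ranges over $\mathfrak D$, the $j$-th column of $A$ over $\mathcal A_j$, and the matrix $B$ over $\mathfrak B$. These sets are nonempty and compact, and the choices in them are independent.

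We put $v(R(x))=+\infty$ if some scenario leaves no feasible $y$. The recourse is *complete* if, for every $B\in\mathfrak B$, there is a feasible $y$ for every right-hand side. We assume this only where it is stated.

For $\lambda\in\mathbb R^T$, let
$$\ell_\lambda(x)=\max_{d\in\mathfrak D}\lambda d-\sum_{j=1}^p x_j\min_{a\in\mathcal A_j}\lambda a .$$
This function is affine in $x$. For $x\ge0$ it equals $\max_{A,d}\lambda(d-Ax)$, so it is convex and positively homogeneous in $\lambda$. We also define the closed cone
$$\Lambda=\{(\lambda,\lambda_0)\in\mathbb R^{T+1}_+ : \lambda B\le\lambda_0\beta\ \text{ for some }B\in\mathfrak B\},$$
which is not convex in general.

**Proposition 1.** *For $x\ge0$ and $z\in\mathbb R$, we have $v(R(x))\le z$ if and only if $\ell_\lambda(x)\le\lambda_0z$ for all $(\lambda,\lambda_0)\in\Lambda$.*

*Proof.* Fix a scenario. By Farkas' lemma, the system $By\ge d-Ax$, $\beta y\le z$, $y\ge0$ is feasible if and only if $\lambda(d-Ax)\le\lambda_0z$ for all $(\lambda,\lambda_0)\ge0$ with $\lambda B\le\lambda_0\beta$. It remains to require this for all scenarios. □

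We say that the problem is *polyhedral* if the epigraph
$$\{(x,z): x\ge0,\ v(R(x))\le z\}$$
is a polyhedron.

## 3 The recourse problem with column-wise uncertainty

In this section and the next, $\mathfrak B=\mathfrak B_1\times\dots\times\mathfrak B_q$, where $\mathfrak B_i\subset\mathbb R^T$ is any nonempty compact set containing the possible values of column $i$. A nonnegative vector $(\lambda,\lambda_0)$ then belongs to $\Lambda$ if and only if
$$\min_{b\in\mathfrak B_i}\lambda b-\lambda_0\beta_i\le0,\qquad i=1,\dots,q. \tag{1}$$
The left-hand sides are concave. We therefore study systems of concave inequalities.

Let $H$ be an affine space of dimension $T$ and let $g_1,\dots,g_N$ be concave real functions on $H$. We write
$$S=\{u\in H: g_i(u)\le0\ \ \forall i\},\qquad I(u)=\{i: g_i(u)=0\},\qquad Q_J=\{u\in H: g_i(u)\ge0\ \ \forall i\in J\}.$$
The sets $Q_J$, in which the inequalities are reversed, are convex.

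**Proposition 2.** *If $u$ maximizes a linear form $c$ over $S$, there is $J\subset I(u)$ with $|J|\le T$ such that $u$ minimizes $c$ over $Q_J$. If moreover $u$ is an extreme point of $\operatorname{conv}S$, we can take $|J|=T$.*

*Proof.* For $i\in I(u)$, let $\gamma_i$ be a supergradient of $g_i$ at $u$, so that $g_i(u')\le\gamma_i(u'-u)$ on $H$. Let $w$ be a direction of $H$ with $\gamma_iw\le0$ for all $i\in I(u)$. Then $u+\varepsilon w\in S$ for small $\varepsilon>0$, hence $cw\le0$.

By the lemmas of Farkas and Carathéodory, $c$ is therefore a nonnegative combination of the $\gamma_i$, $i\in J$, for some $J\subset I(u)$ with $|J|\le T$. For $u'\in Q_J$ and $i\in J$ we have $\gamma_i(u'-u)\ge g_i(u')\ge0$. Thus $c(u'-u)\ge0$.

If $|I(u)|<T$, some $w\neq0$ satisfies $\gamma_iw=0$ for all $i\in I(u)$. Then $u\pm\varepsilon w\in S$ and $u$ is not extreme. So for an extreme point we can enlarge $J$ to $T$ elements inside $I(u)$, which only shrinks $Q_J$. □

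**Proposition 3.** *If $S$ is nonempty and compact, then $\operatorname{conv}S$ is a polytope with at most $\binom NT$ vertices.*

*Proof.* Let $u$ be an exposed point of $\operatorname{conv}S$, that is, the unique maximizer of some linear form $c$. Then $u\in S$. Take $J$ with $|J|=T$ from Proposition 2. Every $u'\in S\cap Q_J$ satisfies $cu'\ge cu$, so $S\cap Q_J=\{u\}$.

Hence $J$ determines $u$, and there are at most $\binom NT$ exposed points. A compact convex set is the closed convex hull of its exposed points [14, Section 18]. □

From now on, $S$ is the set of $(\lambda,\lambda_0)\in\Lambda$ whose coordinates sum to 1. It is compact and contains $(0,1)$. It is defined in dimension $T$ by $N=q+T+1$ concave inequalities, namely (1) and the sign constraints.

**Theorem 1.** *Assume that the columns of $B$ vary independently in nonempty compact sets. There are $M\le\binom{q+T+1}{T}$ vectors $(\lambda^s,\lambda^s_0)$, depending only on $\mathfrak B$ and $\beta$, such that $PR$ is equivalent to*

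$$PR\left|\begin{array}{l}\min\limits_{x,z}\ \alpha x+z\\ \quad \lambda_0^sz\ge\ell_{\lambda^s}(x),\quad s=1,\dots,M\\ \quad x\in X,\ z\in\mathbb R.\end{array}\right.$$

*The problem is polyhedral, and there is a list of $M$ scenarios that gives the value $v(R(x))$ for all $x\ge0$.*

*Proof.* Take the vertices of $\operatorname{conv}S$. For $x\ge0$, the function $(\lambda,\lambda_0)\mapsto\ell_\lambda(x)-\lambda_0z$ is convex, so its maximum over $S$ is attained at one of them. By homogeneity and Proposition 1, these $M$ cuts describe the epigraph.

For each $s$, choose $A^s$, $B^s$ and $d^s$ attaining the extrema in $\ell_{\lambda^s}$ and in (1). This scenario alone implies the $s$-th cut. □

The coefficients of this program may be irrational, and $M$ may be exponential. However, the bound on $M$ does not depend on the shape of the sets.

## 4 Solving the robust problem

### 4.1 Constraint generation

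The usual proof that constraint generation terminates counts the extreme points of a polytope, as in [5]. Here the uncertainty sets may have infinitely many extreme points. We assume in this subsection that $X$ is bounded, so that each feasible master problem has an optimal solution, and that Step 3 is solved exactly.

**Algorithm 1** Constraint generation

1. Start with the single cut $z\ge0$. Set $k\leftarrow1$.
2. Minimize $\alpha x+z$ over $x\in X$ subject to the current cuts. If this is infeasible, stop: $PR$ has no solution. Otherwise let $(x^k,z^k)$ be optimal.
3. Find any maximizer $u^k=(\lambda^k,\lambda_0^k)$ over $S$ of $\varphi_k(\lambda,\lambda_0)=\ell_\lambda(x^k)-\lambda_0z^k$.
4. If $\varphi_k(u^k)\le0$, return $x^k$. Otherwise add the cut $\lambda_0^kz\ge\ell_{\lambda^k}(x)$, set $k\leftarrow k+1$ and go to 2.

**Proposition 4.** *Algorithm 1 solves $PR$ after adding at most $\sum_{j=0}^T\binom{q+T+1}{j}$ cuts.*

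*Proof.* Both stopping rules are correct by Proposition 1. Suppose that a cut is added at iteration $k$, and let $c$ be a subgradient of $\varphi_k$ at $u^k$. For $u\in S$ we have
$$c(u-u^k)\le\varphi_k(u)-\varphi_k(u^k)\le0.$$
Proposition 2 gives $J_k\subset I(u^k)$, with $|J_k|\le T$, such that $u^k$ minimizes $c$ over $Q_{J_k}$.

For $l<k$ we have $\varphi_k(u^l)\le0<\varphi_k(u^k)$, hence $cu^l<cu^k$. Thus $u^l\notin Q_{J_k}$, whereas $u^l\in Q_{J_l}$. The sets $J_k$ are therefore distinct. □

### 4.2 Recourse with few degrees of freedom

In this subsection we allow $T_0$ of the $T$ recourse constraints to be equations, and we put $\rho=q-T_0$. All the coefficients of $A$, $B$ and $d$ may be uncertain, and both $q$ and $T$ may be large.

**Theorem 2.** *Assume that the data are rational, that the recourse is complete, and that the sets $\mathfrak B_i$, $\mathcal A_j$ and $\mathfrak D$ are polytopes given by linear inequalities. Let $\rho$ be fixed. Then $v(R(x))$ can be computed in polynomial time, and $PR$ can be solved with at most $\binom{T+\rho}{\rho}+1$ master problems of polynomial size. If $p_1=0$, then $PR$ is solved in polynomial time.*

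*Proof.* By duality, $v(R(x))=\max_{\lambda\in S_1}\ell_\lambda(x)$. Here $S_1\subset\mathbb R^T$ is defined by (1) with $\lambda_0=1$ and by $\lambda_t\ge0$ for the inequality rows. These are $T+\rho$ concave constraints.

The set $S_1$ is the union of the dual polyhedra of the matrices whose columns are vertices of the $\mathfrak B_i$. These polyhedra are bounded because the recourse is complete. So the vertices of $\operatorname{conv}S_1$ have polynomial size, and there are at most $\binom{T+\rho}{\rho}$ of them by Proposition 3.

Fix a rational $x\ge0$. The set
$$S'=\{(\eta,\lambda):\lambda\in S_1,\ \eta-\ell_\lambda(x)\le0\}$$
is defined by $T+\rho+1$ concave constraints in dimension $T+1$. Let $u^*=(\eta^*,\lambda^*)$ be its lexicographically largest point. Then $\eta^*=v(R(x))$ and $u^*$ is extreme in $\operatorname{conv}S'$. By convexity of $\ell_\lambda(x)$ in $\lambda$, the point $\lambda^*$ is a vertex of $\operatorname{conv}S_1$.

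The set $S'$ is a finite union of polytopes, each extended in the direction of decreasing $\eta$. Hence $u^*$ maximizes $c_\varepsilon=(1,\varepsilon,\dots,\varepsilon^T)$ over $S'$ for all small $\varepsilon>0$. Apply Proposition 2 to $S'$. One set $J$ of size $T+1$ serves for a sequence of values of $\varepsilon$ tending to 0, so $u^*$ is the lexicographically smallest point of $Q_J$.

Each constraint of $Q_J$ is a static robust linear inequality over polytopes. By linear programming duality, $Q_J$ is the projection of a polyhedron of polynomial size. For each of the $\binom{T+\rho+1}{\rho}$ sets $J$, we compute the lexicographic minimum of $Q_J$, if it exists, and test whether it lies in $S'$. Both tasks are linear programming. The lexicographically largest point that passes the test is $u^*$.

Now generate the cuts $z\ge\ell_{\lambda^*}(x)$ until $v(R(x^k))\le z^k$. Each cut has polynomial size and uses a new vertex. Each master problem is rational and bounded below, so it has an optimal solution of polynomial size when it is feasible. If $p_1=0$, it is a linear program. □

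## 5 Other uncertainty sets

We now let coefficients in different columns depend on each other. Let $U\subset\mathbb R^{m\times n}$ be nonempty, compact and convex.

A *$U$-instance* is a problem $PR$ in which $A$ and $d$ are certain and $B$ contains some $m\times n$ blocks that range independently over $U$. The blocks lie on pairwise disjoint sets of rows and of columns, and all the other entries are certain. The data are real in this section.

For $\lambda\in\mathbb R^m_+$ and $y\in\mathbb R^n_+$, we define
$$h(\lambda,y)=\min_{B\in U}\lambda By,\qquad P(\lambda)=\lambda U+\mathbb R^n_+,\qquad \mathcal R=\{(\lambda,\mu):\lambda\ge0,\ \mu\in P(\lambda)\}.$$
The set $\mathcal R$ is a closed cone. By separation, $\mu\in P(\lambda)$ if and only if $\mu y\ge h(\lambda,y)$ for all $y\ge0$.

### 5.1 Sets that reduce to the column-wise case

We call $U$ *reducible* if there are finitely many vectors $y^1,\dots,y^K\in\mathbb R^n_+$ such that, for every $\lambda\ge0$,
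$$P(\lambda)=\{\mu:\ \mu y^k\ge h(\lambda,y^k),\ k=1,\dots,K\}. \tag{2}$$
A product of column sets satisfies (2) with the unit vectors. The next proposition shows that every reducible set is column-wise after a substitution.

**Proposition 5.** *Let $U$ satisfy (2). In each block of a $U$-instance, replace the block's variables by $\sum_kw_ky^k$ with $w\ge0$. Let the uncertain part of the column of $w_k$ range over $Uy^k$, independently of all the other columns. This does not change $v(R(x))$. In particular, every $U$-instance is polyhedral.*

*Proof.* Consider the columns of one block. Let $\beta'$ be their costs and $F$ their entries outside the block. Split the multipliers into $\lambda'$, on the rows of the block, and $\lambda''$, on the other rows.

These columns contribute to $\Lambda$ the condition $\lambda_0\beta'-\lambda''F\in P(\lambda')$. By (2), it is equivalent to
$$\min_{b\in Uy^k}\lambda'b+\lambda''Fy^k\le\lambda_0\,\beta'y^k,\qquad k=1,\dots,K.$$
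This is (1) for the new columns. So $\Lambda$ is unchanged, and Proposition 1 and Theorem 1 apply. □

We will recognize reducible sets by the following criterion.

**Proposition 6.** *Let $\mathcal E\subset\mathbb R^n\setminus\{0\}$ be finite. Suppose that, for all $\lambda$ in a dense subset of $\mathbb R^m_+$, the set $P(\lambda)$ is a polyhedron whose bounded edges are parallel to vectors of $\mathcal E$. Then $U$ is reducible. If $\mathcal E$ is rational, the $y^k$ can be chosen rational.*

*Proof.* The hyperplanes orthogonal to the vectors of $\mathcal E$ cut $\mathbb R^n_+$ into finitely many polyhedral cones. Let $y^1,\dots,y^K$ list generators of all these cones.

Take $\lambda$ in the dense subset, and suppose that $h(\lambda,\cdot)$ is not linear on one of the cones. The interior of that cone then meets the interiors of the normal cones of two vertices of $P(\lambda)$. A generic segment between two such points contains a vector $y>0$ whose minimizers over $P(\lambda)$ form an edge. This edge is bounded because $y>0$. So $y$ is orthogonal to a vector of $\mathcal E$, which is impossible in the interior of the cone.

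Thus $h(\lambda,\cdot)$ is linear on each cone. By continuity this holds for all $\lambda\ge0$. The inequalities in (2) then imply $\mu y\ge h(\lambda,y)$ for all $y\ge0$. □

Now let $U$ be a polytope. We call an edge $[B^0,B^1]$ of $U$ *critical* if

- $B^1-B^0$ has rank at least 2, and
- for some $\lambda>0$ and $y>0$, the edge is exactly the set of minimizers of $B\mapsto\lambda By$ over $U$.

**Proposition 7.** *A polytope without a critical edge is reducible, with rational $y^k$ if the polytope is rational.*

*Proof.* We first note a fact about two matrices $D$ and $D'$: if $\lambda D$ and $\lambda D'$ are linearly dependent for all $\lambda$, and $D$ has rank at least 2, then $D'$ is a multiple of $D$. Indeed, write $\lambda D'=c(\lambda)\lambda D$ whenever $\lambda D\ne0$. If $\lambda D$ and $\tilde\lambda D$ are independent, additivity gives $c(\lambda)=c(\lambda+\tilde\lambda)=c(\tilde\lambda)$. If they are dependent, we compare both with a third vector whose image is independent of them. So $c$ is constant and $D'=cD$.

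For each edge direction of $U$ that has rank 1, put a generator of its row space in $\mathcal E$. Consider the vectors $\lambda>0$ with two properties. First, $\lambda D\ne0$ for every edge direction $D$. Second, for two edge directions, $\lambda D$ and $\lambda D'$ are dependent only if they are dependent for all multipliers. These $\lambda$ form a dense set, since we exclude finitely many proper algebraic subsets.

Let $e$ be a bounded edge of $P(\lambda)$ for such a $\lambda$. It is the set of minimizers of some $y>0$. So $e=\lambda G$, where $G$ is the face of $U$ that minimizes $\lambda By$. Let $D$ be an edge direction of $G$. Then $e$ is parallel to $\lambda D$.

If $G$ is an edge, $D$ has rank 1 because $G$ is not critical. Otherwise $G$ has an edge direction $D'$ that is not a multiple of $D$. Since $\lambda D'$ is also parallel to $e$, the fact above again shows that $D$ has rank 1. In both cases $e$ is parallel to a vector of $\mathcal E$, and Proposition 6 applies. □

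### 5.2 The converse

To construct instances, it is convenient to prescribe the dual problem.

**Proposition 8.** *Let $\Sigma$ be the set of $\sigma\in[0,1]^r$ that satisfy finitely many linear inequalities and $L$ conditions*
$$(\lambda^\kappa(\sigma),\mu^\kappa(\sigma))\in\mathcal R,\qquad\kappa=1,\dots,L,$$
*where the maps $\lambda^\kappa$ and $\mu^\kappa$ are affine. Let $f_0,\dots,f_r$ be affine functions of $x$. There is a $U$-instance with $L$ blocks and complete recourse such that*
$$v(R(x))=\max\Big\{0,\ \sup_{\sigma\in\Sigma}\Big(f_0(x)+\sum_{j=1}^r\sigma_jf_j(x)\Big)\Big\}. \tag{3}$$
*For rational data, it is rational and can be built in polynomial time.*

*Proof.* A dual variable corresponds to a row of $B$, and a dual constraint to a column. We take nonnegative dual variables $\tau$, $\sigma_1,\dots,\sigma_r$ and $\pi^\kappa\in\mathbb R^m_+$. We homogenize the description of $\Sigma$ by multiplying all constant terms by $\tau$. The dual constraints are the homogenized linear inequalities, together with
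$$\tau\le1,\qquad\sigma_j\le\tau,\qquad\pi^\kappa=\lambda^\kappa(\tau,\sigma),\qquad\pi^\kappa B^\kappa-\mu^\kappa(\tau,\sigma)\le0,$$
where $B^\kappa\in U$ and each equation is written as two inequalities.

The column of $\tau\le1$ has cost 1, and all other columns have cost 0. The right-hand side $d-Ax$ is $f_0(x)$ in the row of $\tau$, is $f_j(x)$ in the row of $\sigma_j$, and is 0 elsewhere. This is a $U$-instance.

In every scenario the dual polyhedron is bounded and contains 0, so the recourse is complete. If $\tau=0$, all dual variables vanish. If $0<\tau\le1$, then $(\tau,\sigma)$ extends to a dual solution in some scenario if and only if $\sigma/\tau\in\Sigma$. Linear programming duality gives (3). □

The next proposition shows that a critical edge allows the worst-case problem to multiply.

**Proposition 9.** *If the polytope $U$ has a critical edge, there are affine maps $\lambda(s)$ and $\mu(s,t,w)$ such that, for $s,t\in[0,1]$ and $w\in\mathbb R$,*
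$$w=st\iff(\lambda(s),\mu(s,t,w))\in\mathcal R\ \text{ and }\ (\lambda(-s),\mu(-s,t,-w))\in\mathcal R .$$
*The maps can be chosen rational if $U$ is rational.*

*Proof.* Let $[B^0,B^1]$ be critical for $(\lambda,y)$, and put $D=B^1-B^0$. The edge remains the set of minimizers under any small change of $(\lambda,y)$ that preserves $\lambda Dy=0$.

We first arrange that $a:=\lambda D\neq0$. Since $D$ has rank at least 2, some $\tilde\lambda$ satisfies $\tilde\lambda D\ne0$ and $\tilde\lambda Dy=0$. If $\lambda D=0$, we add a small multiple of $\tilde\lambda$ to $\lambda$.

Next choose $\lambda'$ such that $a':=\lambda'D$ is independent of $a$. Move $y$ slightly inside $a^\perp$ so that $c:=a'y\neq0$, and change the sign of $\lambda'$ if necessary so that $c>0$. Finally choose $y'$ with $ay'=1$ and $a'y'=0$. If $U$ is rational, all these vectors can be taken rational: once $a\neq0$, we round $\lambda$ first and then round $y$ inside $a^\perp$.

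Define
$$\lambda(s)=\lambda+s\lambda',\qquad y(s)=y-sc\,y',\qquad\mu(s,t,w)=\lambda(s)B^0+ta+wa'.$$
We have $\lambda(s)Dy(s)=(a+sa')(y-scy')=0$. Scaling down $\lambda'$ also scales down $a'$ and $c$. So we may assume that, for $|s|\le1$, the vectors $\lambda(s)$ and $y(s)$ are positive and $B^0$ minimizes $\lambda(s)By(s)$ over $U$.

Suppose that $\lambda(s)B\le\mu(s,t,w)$ for some $B\in U$, with $|s|\le 1$. Multiplying by $y(s)$, we obtain
$$0\le\lambda(s)(B-B^0)y(s)\le(ta+wa')y(s)=c\,(w-st).$$
So the first condition in the statement implies $w\ge st$, and the second implies $w\le st$.

Conversely, if $w=st$, then $B=B^0+tD\in U$ satisfies $\lambda(\pm s)B=\mu(\pm s,t,\pm w)$. □

Propositions 8 and 9 show that any polytope with a critical edge can express polynomial semi-infinite constraints. Let $F(x,\xi)$ be a polynomial that is affine in $x$, and let $G_1,\dots,G_l$ be polynomials in $\xi$. We use one coordinate $\sigma_j$ for each monomial in $\xi$ and for each partial product needed to compute it. We obtain a $U$-instance with complete recourse such that
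$$v(R(x))=\max\big\{0,\ \sup\{F(x,\xi):\ \xi\in[0,1]^r,\ G_i(\xi)\ge0\ \ \forall i\}\big\}. \tag{4}$$
For example, $F=2\xi x-\xi^2$ gives $v(R(x))=x^2$ on $[0,1]$.

We can now state the characterization. A set is *MILP-representable* if it is the projection of the feasible set of a MILP. We allow real coefficients and any finite number of auxiliary variables, integer or continuous.

**Theorem 3.** *Let $U$ be a nonempty compact convex semialgebraic set of matrices. The following are equivalent.*

1. *$U$ is reducible.*
2. *Every $U$-instance is polyhedral.*
3. *For every $U$-instance with one block and complete recourse, the epigraph of $x\mapsto v(R(x))$ is MILP-representable.*

*If $U$ is a polytope, they are also equivalent to:*

4. *$U$ has no critical edge.*

*Proof.* Proposition 5 gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. The implication $3\Rightarrow1$ is proved in Annex 1. For a polytope, Proposition 7 gives $4\Rightarrow1$, and the example following (4) gives $2\Rightarrow4$. □

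The theorem concerns the class of all $U$-instances. A particular instance with a non-reducible block may still be polyhedral. We do not know whether the semialgebraic assumption can be removed.

## 6 The complexity of the problem

### 6.1 A classification of all rational polytopes

We fix a rational polytope $U$ and consider rational $U$-instances, with any number of blocks. There are two decision problems.

- The *worst-case problem*: given rational $x\ge0$ and $z$, is $v(R(x))>z$?
- The *robust problem*: given a rational $V$, is there $x\in X$ with $\alpha x+v(R(x))\le V$?

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of a system of polynomial equations and inequalities with integer coefficients. It contains NP and is generally believed to be larger. The class $\forall\mathbb R$ consists of the complements of these problems.

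We call $U$ *row-wise* if $h(\lambda,y)$ is linear in $\lambda\ge0$ for every $y\ge0$. This holds, for example, when the rows of the block vary independently.

**Theorem 4.** *Every rational polytope $U$ falls in exactly one of the following cases.*

| | Polytope $U$ | Worst-case problem | Robust problem |
|---|---|---|---|
| (a) | row-wise | polynomial | NP-complete |
| (b) | not row-wise, no critical edge | NP-complete | $\Sigma_2^p$-complete |
| (c) | has a critical edge | $\exists\mathbb R$-complete | $\forall\mathbb R$-hard |

*In cases (b) and (c), the hardness results hold with complete recourse and with $v(R(x))\in\{0,1\}$ for all $x\in X$.*

*Proof.* (a) This case is essentially that of [3]. Let $U_t$ be the set of $t$-th rows of the matrices of $U$. Linearity of $h$ gives $P(\lambda)=\sum_t\lambda_tU_t+\mathbb R^n_+$.

Consider the deterministic problem in which row $t$ of each block is written once for each vertex of $U_t$. Adding up the multipliers of the copies of each row maps its dual cone onto $\Lambda$. So $v(R(x))$ is the value of a linear program of polynomial size, and $PR$ is an ordinary MILP. Its NP-hardness comes from $X$ alone. All $U$-instances are polyhedral, so $U$ has no critical edge. The three cases are therefore disjoint.

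(b) By Propositions 7 and 5, we can pass in polynomial time to a column-wise instance in which each column ranges over a polytope with a bounded number of vertices. By (1), the cone $\Lambda$ is the union of the dual cones obtained by choosing one vertex for each column. Guessing these vertices places the worst-case problem in NP.

The epigraph is described by finitely many inequalities, each of polynomial size, given by the extreme rays of these cones. If a rational system with inequalities of bounded size has a mixed-integer solution, it has one whose size is polynomial in that bound and in the dimension, whatever the number of inequalities [13, Fact 1]. So the robust problem is in $\Sigma_2^p$.

For hardness, note that $\mathcal R$ is a finite union of rational polyhedral cones, by (2). It is not convex. Otherwise $h(\lambda,y)=\min\{\mu y:(\lambda,\mu)\in\mathcal R\}$ would be convex in $\lambda$. Being also concave and positively homogeneous, it would be linear.

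Hence some segment with rational endpoints in $\mathcal R$ leaves $\mathcal R$. Its intersection with $\mathcal R$ is a finite union of closed rational intervals. So there are rational points $r^0,r^1\in\mathcal R$ such that the open segment between them misses $\mathcal R$. For $\sigma_j\in[0,1]$, the condition $(1-\sigma_j)r^0+\sigma_jr^1\in\mathcal R$ means $\sigma_j\in\{0,1\}$.

Let $\psi(x,\xi)$ be a Boolean formula in conjunctive normal form. Deciding whether some $x\in\{0,1\}^p$ makes $\psi(x,\cdot)$ unsatisfiable is $\Sigma_2^p$-complete [16]. In Proposition 8, let $\Sigma$ be the set of satisfying assignments of $\psi$. Take $f_0=1-\sum_jx_j$, take $f_j=2x_j-1$ for $j\le p$, and take $f_j=0$ otherwise.

For binary $x$, the expression maximized in (3) is 1 minus the Hamming distance between $x$ and $(\sigma_1,\dots,\sigma_p)$. Thus $v(R(x))=1$ if $\psi(x,\cdot)$ is satisfiable, and $v(R(x))=0$ otherwise. With $X=\{0,1\}^p$, $\alpha=0$ and $V=z=0$, this proves both hardness results.

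(c) By Proposition 1, the inequality $v(R(x))>z$ is an existential polynomial statement about $B$, $\lambda$ and $\lambda_0$. So the worst-case problem is in $\exists\mathbb R$.

It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $\xi_i=1$, $\xi_i+\xi_j=\xi_k$ and $\xi_i\xi_j=1$ has a solution with all variables in $[1/2,2]$ [1]. We put $\sigma_i=\xi_i/2$ and add one coordinate fixed to $1/4$. Proposition 9 then expresses each product with two blocks.

With $f_0=1$ and all other $f_j=0$, Proposition 8 gives $v(R(x))=1$ if the system is solvable, and $v(R(x))=0$ otherwise. Taking $X=\{0\}$ and $V=z=0$ proves both hardness results. □

In [5], the worst-case problem is solved as a MILP. In case (c), no polynomial-time reduction to MILP exists unless $\mathrm{NP}=\exists\mathbb R$.

### 6.2 Application to budgeted uncertainty

Let $\Phi\ge0$ be a matrix of maximal deviations with $\nu$ positive entries, and let $\Gamma$ be an integer with $1\le\Gamma<\nu$. One budget shared by all these entries defines the polytope
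$$U=\Big\{B:\ B_{ti}=\bar B_{ti}-\xi_{ti}\Phi_{ti},\ \ 0\le\xi_{ti}\le1,\ \ \sum_{t,i}\xi_{ti}\le\Gamma\Big\}.$$

**Proposition 10.** *This polytope is reducible if and only if one of the following holds:*

- *the positive entries of $\Phi$ lie in a single row or in a single column;*
- *$\Phi$ has rank 1 and $\Gamma\in\{1,\nu-1\}$.*

The proof is in Annex 2. Apart from the second family, a rational budget set that meets two rows and two columns thus falls in case (c) of Theorem 4.

The smallest example is a production problem. A company reserves $x_1$ and $x_2$ hours on two machines and must later produce one unit in total. A unit takes $1+\xi_i$ hours on machine $i$, where $\xi\ge0$ and $\xi_1+\xi_2\le1$. The recourse constraints are
$$(1+\xi_1)y_1\le x_1,\qquad(1+\xi_2)y_2\le x_2,\qquad y_1+y_2\ge1 .$$
For $1/4\le x_1/x_2\le4$, the worst-case capacity is
$$\min_\xi\Big(\frac{x_1}{1+\xi_1}+\frac{x_2}{1+\xi_2}\Big)=\frac{(\sqrt{x_1}+\sqrt{x_2})^2}{3}.$$
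In this range, the robust constraint is the nonlinear inequality $\sqrt{x_1}+\sqrt{x_2}\ge\sqrt3$. The decision $x_1=x_2=2/3$ is feasible in all three extreme scenarios, but it yields only $8/9$ of a unit when $\xi=(1/2,1/2)$.

## Annex 1: semialgebraic uncertainty sets

We prove the implication $3\Rightarrow1$ of Theorem 3. Assume condition 3. By rescaling, the coordinates $\sigma$ of Proposition 8 may range over any box.

**Step 1. For every nonempty set $\Sigma$ as in Proposition 8 with $L=1$, the set $\operatorname{conv}\Sigma$ is a polytope.**

The set $W=\operatorname{conv}(\{0\}\cup(\{1\}\times\Sigma))$ is compact and semialgebraic. Let $\psi$ be its support function. In Proposition 8, take each $f_j$ to be the difference of two first-stage variables of its own. Then $v(R(x))=\psi(f_0(x),\dots,f_r(x))$, and every vector $f$ arises from some $x\ge0$.

By condition 3, the epigraph of $\psi$ is a linear image of a MILP-representable set. Fixing the integer variables in all possible ways, we write it as a countable union of polyhedra $E_1,E_2,\dots$

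For each exposed point $\omega$ of $W$, choose a vector $f_\omega$ of which $\omega$ is the unique maximizer. The point $e_\omega=(f_\omega,\psi(f_\omega))$ lies in some $E_j$. The inequality $z\ge\omega f$ is valid on $E_j$. It defines a face of $E_j$ that contains $e_\omega$ and contains no $e_{\omega'}$ with $\omega'\neq\omega$.

Each $E_j$ has finitely many faces, so $W$ has countably many exposed points. They form a semialgebraic set, which must then be finite. Hence $W$ is a polytope, and so is its face $\{1\}\times\operatorname{conv}\Sigma$.

**Step 2. Every $P(\lambda)$ is a polyhedron.**

Fix $\lambda\ge0$, and let $\Sigma$ be the intersection of $P(\lambda)$ with a box containing $\lambda U$. This set is convex, so it is a polytope by Step 1. Moreover $P(\lambda)=\Sigma+\mathbb R^n_+$.

**Step 3. The edges of $P(\lambda)$ do not rotate.**

The vertices and the bounded edges of $P(\lambda)$ form finite semialgebraic families. By $C^2$ cell decomposition [8, Chapter 7], there are finitely many connected open sets $O$, whose union is dense in $\mathbb R^m_+$, with the following property. Over each $O$, the vertices of $P(\lambda)$ are given by finitely many $C^2$ functions of $\lambda$, and the same pairs of them form the bounded edges.

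If every edge has a constant direction on its set $O$, then Proposition 6 shows that $U$ is reducible. Suppose instead that some edge does not. Then there is a line $\lambda(s)=\bar\lambda+s\lambda'$, with $\bar\lambda\in O$, along which this edge is $[\mu^0(s),\mu^0(s)+e(s)]$ and the vectors $a=e(0)$ and $a'=e'(0)$ are independent.

The vectors $y>0$ whose minimizers over $P(\bar\lambda)$ are exactly this edge form a nonempty open subset of $a^\perp$. Choose one with $a'y\neq0$, and choose $y'$ with $ay'=1$. Put
$$\theta(s)=\frac{e(s)y}{e(s)y'},\qquad y(s)=y-\theta(s)y',\qquad\chi(s)=\mu^0(s)y(s).$$
Then $e(s)y(s)=0$, $\theta(0)=0$ and $\theta'(0)=a'y\neq0$.

For small $s$, the vector $y(s)$ is positive, and the other vertices still give values larger than $\chi(s)$. Therefore
$$\mu y\ge\theta(s)\,\mu y'+\chi(s)\qquad\text{for all }\mu\in P(\lambda(s)), \tag{5}$$
with equality along the edge.

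Let $t_0=(\mu^0(0)+a/2)y'$, and for $\kappa\in\mathbb R$ let
$$F(s)=\theta(s)(t_0+\kappa s)+\chi(s).$$
We have $F''(0)=\theta''(0)t_0+2\kappa\theta'(0)+\chi''(0)$, so we can choose $\kappa$ with $F''(0)>0$. Take $\varepsilon>0$ so small that, for $|s|\le\varepsilon$, inequality (5) holds, $F$ is strictly convex, and the edge contains a point with $\mu y'=t_0+\kappa s$. The last requirement can be met because $t_0$ corresponds to the midpoint of the edge at $s=0$.

Let $\Sigma$ be the set of pairs $(s,\mu)$ such that
$$|s|\le\varepsilon,\qquad\mu y'=t_0+\kappa s,\qquad(\lambda(s),\mu)\in\mathcal R,$$
with $\mu$ in a box that contains all the sets $\lambda(s)U$ for $|s|\le\varepsilon$. By (5), the image of $\Sigma$ under $(s,\mu)\mapsto(s,\mu y)$ lies on or above the graph of $F$ and contains this graph. Its convex hull has infinitely many extreme points, which contradicts Step 1. □

## Annex 2: budgeted uncertainty sets

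We prove Proposition 10 by means of condition 4 of Theorem 3. For $\lambda>0$ and $y>0$, give each positive entry of $\Phi$ the weight $\omega_{ti}=\lambda_t\Phi_{ti}y_i$. Minimizing $\lambda By$ over $U$ amounts to spending the budget on the $\Gamma$ heaviest entries.

The minimizers form an edge if and only if exactly two entries are tied at some level and exactly $\Gamma-1$ entries are heavier. This edge has rank 2 if and only if the two tied entries lie in different rows and different columns.

If the positive entries lie in one row or one column, there is thus no critical edge. If $\Phi$ has rank 1, the two other corners of the rectangle spanned by the tied entries have weights whose product is the square of the common level. For a critical edge, one of them must then be heavier and the other lighter. This forces $2\le\Gamma\le\nu-2$. So the conditions of the proposition are sufficient.

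Conversely, suppose that the positive entries do not lie in one row or one column. After permutations we have $\Phi_{11}\Phi_{22}>0$, and the ratio
$$\kappa=\frac{\Phi_{12}\Phi_{21}}{\Phi_{11}\Phi_{22}}$$
equals 1 if $\Phi$ has rank 1 and is less than 1 otherwise. Let $\nu_0$ be the number of positive entries in this $2\times2$ submatrix.

Impose $\omega_{11}=\omega_{22}=1$. The ratio $y_1/y_2$ remains free, and
$$\omega_{12}=\frac{\Phi_{12}}{\Phi_{11}}\cdot\frac{y_2}{y_1},\qquad\omega_{21}=\frac{\Phi_{21}}{\Phi_{22}}\cdot\frac{y_1}{y_2}.$$

- If $\kappa=1$, we can place one of these two entries above the tie and the other below it.
- If $\kappa<1$, we can place none of them above the tie, or exactly one if $\nu_0\ge3$. When $\nu_0=4$, we can also tie the other diagonal and place both remaining entries above it, since their product is then $1/\kappa>1$.

In each case the free ratio ranges over an open interval, and we choose it generically.

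Give the other rows and columns generic positive multipliers, all scaled by a common factor $\theta$. As $\theta$ goes from 0 to $\infty$, each of the $\nu-\nu_0$ remaining entries crosses the level of the tie exactly once. These crossings occur at distinct values of $\theta$. Indeed, two such entries either involve different sets of outside multipliers, or are separated by the generic choice of the free ratio. So any number of them, from 0 to $\nu-\nu_0$, can be placed above the tie, with the others below it.

We obtain a critical edge for every $\Gamma$ with $2\le\Gamma\le\nu-2$ if $\Phi$ has rank 1, and for every $\Gamma$ with $1\le\Gamma\le\nu-1$ otherwise. □
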